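# Greedy center-outward signs and ranks, the Gauss curvature flow, and one-sample tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that center-outward signs and ranks can be defined without solving a transportation problem. The grid points, taken from the outermost inwards, each select the remaining observation that is extreme in their direction. For every absolutely continuous distribution this rule converges to a unique transport map, whose quantile regions are convex and follow a Gauss curvature flow. The exact order of the error is $n^{-1/(d+1)}$, with no smoothness assumption. The limiting ranks satisfy a multivariate version of Lehmann's two-sample inequality. Two exactly distribution-free one-sample tests follow. The first has a classical univariate null distribution and detects every departure from central symmetry. The second is, on average over the direction of the shift, at least as efficient as Hotelling's test at every symmetric density with finite variance and Fisher information.

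**Keywords:** center-outward ranks and signs, greedy assignment, Gauss curvature flow, distribution-freeness, Chernoff–Savage bound

## 1 Introduction

Univariate signed-rank tests have known null distributions, compete well with the t-test, and require nothing but sorting. These properties are hard to keep together in $\mathbb R^d$. Hotelling's $T^2$ test is calibrated at the Gaussian model, and the signed-rank tests of Hallin and Paindaveine (2002) are designed for elliptical distributions.

The center-outward (c-o) ranks and signs of Chernozhukov et al. (2017) and Hallin et al. (2021) removed the need for ellipticity. Huang and Sen (2023) and Hlubinka and Hudecová (2025) derived from them one-sample tests valid under central symmetry. Efficiency bounds for procedures of this type are given by Deb et al. (2021), Huang and Sen (2023) and Ding et al. (2026).

All this work rests on optimal transport, which has its costs. The Hungarian method needs $O(n^3)$ operations, the quantile regions need not be convex, and the breakdown point of a quantile contour decays exponentially in $d$.

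Our starting point is the proof of Proposition 3 in Hlubinka and Hudecová (2025), where points are matched one at a time in decreasing order of their norms. That rule is used there as a way of reaching the optimal assignment, which in general it does not do (Remark 1). We show that it has a limit of its own, and that this limit supports a complete theory of signs and ranks. When the grid points do the choosing, the rule costs $O(n^2d)$ operations, and we prove the following.

- It converges for every absolutely continuous distribution (Theorem 1). The limiting region of probability $r$ is convex, with breakdown point at least $(1-r)/2$ in every dimension.
- The limiting rank functions $\rho,\rho'$ of two distributions $P,P'$ satisfy $\int\rho'^2dP+\int\rho^2dP'\ge 2/3$, with equality only if $P=P'$ (Theorem 2).
- With random grid directions, the error obeys a finite-sample inequality valid for every density. Under a mild upper bound on the density, its exact order is $n^{-1/(d+1)}$ (Theorem 3).
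- The resulting tests are exactly distribution-free. One is universally consistent (Theorem 4), and the other satisfies a bound of the type of Chernoff and Savage (1958) without ellipticity or independence of components (Theorem 5).

The sample construction and the limit have both appeared before, separately. Successive cuts at extreme observations give the statistically equivalent blocks of Tukey (1947). The limit is the Gauss transport of Bogachev and Kolesnikov (2009), who proved its existence and uniqueness for positive densities on a convex body and related it to the curvature flow of Firey (1974). To our knowledge, the convergence of the former to the latter and the other results listed above are new. Ordinary convex hull peeling removes whole layers and leads to a different flow (Calder and Smart, 2020).

Section 2 defines the rule. Section 3 studies its limit and its accuracy, and Section 4 treats the tests.

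## 2 Preliminaries

Throughout, $P$ is an absolutely continuous distribution on $\mathbb R^d$, with $d\ge2$ except in Section 4.3. Let $\sigma$ be the uniform distribution on the unit sphere. Let $U_d$ be the distribution of $RS$, where $R$ is uniform on $[0,1]$ and independent of $S\sim\sigma$.

Consider points $x_1,\dots,x_n$ and a grid with $0<\|g_1\|\le\dots\le\|g_n\|$, and put $u_k=g_k/\|g_k\|$. The *greedy rule* starts from $A_n=\{x_1,\dots,x_n\}$ and sets, for $k=n,\dots,1$,
$$
Z_k=\arg\max_{x\in A_k}\langle u_k,x\rangle,\qquad F^{(n)}(Z_k)=g_k,\qquad A_{k-1}=A_k\setminus\{Z_k\}. \tag{1}
$$
Ties are broken arbitrarily. If $x_i=Z_k$, the *rank* of $x_i$ is $R_i=k$ and its *sign* is $S_i=u_k$.

A grid is *standard* if $g_k=ku_k/(n+1)$ and its empirical distribution converges weakly to $U_d$. The convergence holds almost surely for *random directions*, meaning that the $u_k$ are drawn independently from $\sigma$, independently of the data.

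For a random sample $X_1,\dots,X_n$ from $P$, ties have probability zero and $(Z_1,\dots,Z_n)$ depends only on the unordered sample. The vector of ranks is therefore a uniform permutation. The polyhedra
$$
L_k=\{x:\langle u_j,x-Z_j\rangle\le0\text{ for all }j>k\}\supset A_k,\qquad k=0,\dots,n,
$$
are unions of statistically equivalent blocks. By Tukey (1947), $(P(L_0),\dots,P(L_{n-1}))$ is distributed as the order statistics of $n$ independent uniform variables.

**Remark 1.** Hlubinka and Hudecová (2025) apply (1) to the symmetrized sample with the roles exchanged, so that observations choose grid points. Take observations $(4,3)$ and $(4,1)$ and the grid $\{\pm e_1,\pm e_2\}$. The rule gives the sum of inner products $4+1$, while the optimum is $3+4$. This concerns their argument only, and we do not dispute the statement of their proposition.

## 3 The greedy distribution function

### 3.1 Existence, uniqueness and convergence

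Call a distribution $\pi$ on $\mathbb R^d\times\mathbb R^d$ *greedy* if any two points $(x,y)$ and $(x',y')$ of its support $\Gamma$ satisfy
$$
\|y'\|<\|y\|\quad\Longrightarrow\quad\langle y,x'-x\rangle\le0. \tag{2}
$$
The pairs violating (2) form an open set. Hence it suffices to check (2) almost everywhere, and weak limits of greedy distributions are greedy. For a greedy $\pi$ and $r>0$ define
$$
K_r=\overline{\operatorname{conv}}\{x:(x,y)\in\Gamma,\ \|y\|<r\},\qquad \rho(x)=\inf\{r:x\in K_r\},\qquad H(r,u)=\sup_{z\in K_r}\langle u,z\rangle .
$$
Let $N$ be the union of the boundaries of $K_q$ over rational $q$. It is Lebesgue null, and
$$
x\notin N,\ \rho(x)<r\quad\Longrightarrow\quad x\in\operatorname{int}K_r. \tag{3}
$$
Below, $\nu$ denotes a distribution on $\mathbb R^d$ under which $\|y\|$ has no atoms.

**Proposition 1.** *Let $(X,Y)$ be a greedy coupling of $P$ and $\nu$, and put $R=\|Y\|$, $S=Y/R$. Almost surely*
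$$
\rho(X)=R,\qquad K_R=\{\rho\le R\},\qquad \langle S,X\rangle=H(R,S). \tag{4}
$$
*Moreover, $Y$ is a function of $X$. If $\nu$ is absolutely continuous, then $X$ is also a function of $Y$.*

*Proof.* We have $\{\rho\le r\}=\bigcap_{t>r}K_t$. If this set differs from $K_r$, then $r=\inf\{t:K_t\cap B\ne\emptyset\}$ for some open ball $B$ with rational center and radius. Only countably many $r$ are *exceptional* in this sense, and $R$ avoids them almost surely.

By definition $\rho(X)\le R$, so $X\in K_R$. By (2), $X$ maximizes $\langle S,\cdot\rangle$ over $K_R$. In particular $X\notin\operatorname{int}K_R$, and (3) gives $\rho(X)=R$.

Given $X=x$, the vector $Y$ lies on the sphere of radius $\rho(x)$. If its conditional distribution is not degenerate, there is a rational $w$ such that $\langle Y,w\rangle$ takes both signs with positive conditional probability. By (4), $x$ is then the strict minimizer of $\rho$ on the line $x+\mathbb Rw$. Each line has at most one such point, so these $x$ form a null set by Fubini's theorem.

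Finally, $H(r,\cdot)$ is convex and positively homogeneous. For fixed $r$, the maximizer of $\langle u,\cdot\rangle$ over $K_r$ is therefore unique, if it exists, for $\sigma$-almost every $u$. Integration in polar coordinates gives the last claim. ∎

**Proposition 2.** *Let $\pi$ and $\pi'$ be two greedy distributions with marginals as in Proposition 1, and let $\rho,\rho'$ be the associated functions.*

*(a) If $(X,RS)\sim\pi$ and $(X',R'S)\sim\pi'$ share the same direction $S$, then almost surely*
$$
\rho'(X)<R'\quad\Longrightarrow\quad\rho(X')>R. \tag{5}
$$

*(b) If $\rho=\rho'$ almost everywhere under both first marginals, then $(\pi+\pi')/2$ is greedy.*

*Proof.* (a) If $\rho'(X)<R'$, then $X\in\operatorname{int}K'_{R'}$ by (3), so $\langle S,X\rangle<\langle S,X'\rangle$. By (4), $X'\notin K_R=\{\rho\le R\}$.

(b) For $\pi\otimes\pi'$-almost every pair with $\|y'\|<\|y\|$, we have $\rho(x')=\rho'(x')=\|y'\|$. Thus $x'\in K_{\|y\|}$, and (2) holds. The same applies with $\pi$ and $\pi'$ exchanged. ∎

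**Theorem 1.** *There is exactly one greedy coupling of $P$ and $\nu$. It is the distribution of $(X,F(X))$ with $X\sim P$ and*
$$
F(x)=\rho(x)\,s(x),
$$
*where $s(x)$ is an outer unit normal at $x$ to the convex set $\{\rho\le\rho(x)\}$. If the empirical distributions of the points and of the grid in (1) converge weakly to $P$ and $\nu$, then the empirical distribution of the pairs $(Z_k,g_k)$ converges weakly to this coupling.*

*Proof.* The empirical distributions of the pairs are greedy and tight, and each weak limit is a greedy coupling of $P$ and $\nu$. This proves existence and reduces convergence to uniqueness. The form of the coupling comes from Proposition 1.

Realize two greedy couplings as $(X,Y)$ and $(X',Y)$ with the same $Y$, and let $E=\{\rho'<\rho\}$. Since $\rho(X)=\rho'(X')=R$, implication (5) says that $X\in E$ implies $X'\in E$. These events have equal probability, so they coincide almost surely. Hence
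$$
\int_Ee^{-\rho}\,dP=\mathsf E[e^{-R};X\in E]=\mathsf E[e^{-R};X'\in E]=\int_Ee^{-\rho'}dP,
$$
which forces $P(E)=0$. By symmetry, $\rho=\rho'$ $P$-almost everywhere.

The average of the two couplings is now greedy by Proposition 2(b). By Proposition 1 it is carried by the graph of a map, so the two couplings are equal. ∎

Theorem 1 also identifies the limit of the rule in Remark 1. Take $U_d$ in place of $P$, let $\nu$ be the symmetrized distribution of the data, and invert the resulting map.

From now on $\nu=U_d$. We replace $\rho$ by $\min(\rho,1)$, which does not affect (3)–(5) for radii below one, and call $F$ the *greedy distribution function* of $P$. By uniqueness, it is invariant under shifts and dilations and equivariant under orthogonal maps. For spherical $P$ the radial map is greedy, so $F$ equals the usual c-o distribution function.

**Proposition 3.** *Let $0<r<1$.*

*(a) The set $K_r$ is a convex body with $P(K_r)=r$. Every $z\in K_r$ satisfies*
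$$
(1-r)\,\sigma\{u:\langle u,z\rangle>t\}\le P\{x:\|x\|>t\},\qquad t>0. \tag{6}
$$

*(b) For a random sample from $P$ and a standard grid, $n^{-1}\sum_i\|F^{(n)}(X_i)-F(X_i)\|\to0$ almost surely.*

*(c) If in addition $k/n\to r$ and $r$ is not exceptional, then $\operatorname{conv}A_k$ and $L_k$ converge almost surely to $K_r$ in the Hausdorff distance.*

*Proof.* (a) On the event $\{R>r,\ \langle S,z\rangle>t\}$, (4) gives $\|X\|\ge\langle S,X\rangle\ge\langle S,z\rangle>t$. This proves (6). Its left side tends to $(1-r)/2$ as $\|z\|\to\infty$, so $K_r$ is bounded. Its probability is $r$ because $\{\rho<r\}\subset K_r\subset\{\rho\le r\}$.

(b) Choose a bounded Lipschitz map $\tilde F$ with $\int\|F-\tilde F\|dP<\epsilon$. The averages of $\|F^{(n)}(X_i)-\tilde F(X_i)\|$ and of $\|F(X_i)-\tilde F(X_i)\|$ both tend to this integral, by Theorem 1 and by the law of large numbers respectively.

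(c) Every point of $\Gamma$ is a limit of pairs $(Z_j,g_j)$. Hence every point of $K_r$ is a limit of points of $\operatorname{conv}A_k\subset L_k$.

If $x\notin K_r$, then $x\notin K_t$ for some $t\in(r,1)$, and $H(t,u)<\langle u,x\rangle$ on a nonempty open set of directions. So there is $(z,y)\in\Gamma$ with $r<\|y\|<t$ and $\langle y,x-z\rangle>0$. It follows that a fixed neighborhood of $x$ eventually misses $L_k$. For convex sets with a nonempty compact limit, these two facts give Hausdorff convergence. ∎

**Remark 2.** Let $f$ be the density of $P$ and $\omega_d$ the area of the unit sphere. Where $F$ is a diffeomorphism, the change of variables formula reads $\omega_df=\kappa\|\nabla\rho\|$, with $\kappa$ the Gauss curvature of the contour. As $r$ decreases, $\partial K_r$ thus moves inwards with normal speed $\kappa/(\omega_df)$.

For the uniform distribution on a smooth body of positive curvature, this is the flow of Firey (1974). Tso (1985) proved that it has a smooth convex solution that shrinks to a point. That solution defines a greedy coupling, so by Theorem 1 it is the limit of (1). A stone that loses its outermost grain in a random direction at each collision therefore wears according to Firey's law.

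**Remark 3.** By (6), $K_r$ stays in a fixed ball when any proportion $\epsilon<(1-r)/2$ of $P$ is replaced by an arbitrary absolutely continuous distribution. For optimal transport, the breakdown point of the quantile at $y$ is the halfspace depth of $y$ under $U_d$ (Avella-Medina and González-Sanz, 2024; Paindaveine and Passeggeri, 2024). For $\|y\|=r$ that depth is at most $e^{-dr^2/2}$.

### 3.2 A multivariate Lehmann inequality

**Theorem 2.** *Let $P$ and $P'$ be absolutely continuous, with rank functions $\rho$ and $\rho'$. Then*
$$
\int(\rho-\rho')^2\,dP\ \le\ \int\rho'^2\,dP+\int\rho^2\,dP'-\frac23. \tag{7}
$$
*The right side vanishes if and only if $P=P'$.*

*Proof.* Let $R,R',S$ be independent, with $R,R'$ uniform on $[0,1]$ and $S\sim\sigma$. Put $X=F^{-1}(RS)$ and $X'=F'^{-1}(R'S)$, using the inverses from Proposition 1. Then $R'$ is independent of $(X,R)$, and $R$ is independent of $X'$. Multiplying the indicators in (5) by $R=\rho(X)$ and taking expectations gives
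$$
\int\rho\,(1-\rho')\,dP\le\frac12\int\rho^2\,dP'.
$$
Since $\int\rho\,dP=1/2$ and $\int\rho^2dP=1/3$, this is (7).

Suppose that the right side vanishes. It is symmetric in the two distributions, so $\rho=\rho'$ almost everywhere under both. By Proposition 2(b), the average of the two couplings is greedy. Its second marginal is $U_d$, so by Proposition 1 its first coordinate is a function of the second. Both $P$ and $P'$ are the image of $U_d$ under this function. The converse is clear. ∎

**Remark 4.** The right side of (7) equals $\int(\rho'^2-\rho^2)\,d(P-P')$, and $\rho^2=\int_0^12r\,\mathbb I[\rho>r]\,dr$. This gives the dimension-free stability bound
$$
\int(\rho-\rho')^2dP\le2\sup_{K\text{ convex}}|P(K)-P'(K)|.
$$
Theorem 2 also shows that the convex regions $K_r$ alone determine $P$.

### 3.3 Accuracy of the sample signs and ranks

Let $V_k$ be the number of vertices of $\operatorname{conv}A_k$, and define
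$$
v_n=\frac1{n(n+1)}\sum_{k=1}^n\mathsf EV_k,\qquad \rho_*(x,u)=\inf\{\rho(z):\langle u,z-x\rangle\ge0\}.
$$
The nonnegative difference $\rho(x)-\rho_*(x,u)$ measures how far $u$ is from being normal to the contour through $x$.

**Theorem 3.** *Consider a random sample from $P$ and the standard grid with random directions.*

*(a) For every $P$ and every $n$,*
$$
\mathsf E\Big(\frac{R_1}{n+1}-\rho(X_1)\Big)^2+\mathsf E\big[\rho(X_1)^2-\rho_*(X_1,S_1)^2\big]\le2v_n. \tag{8}
$$

*(b) If the density satisfies $f(x)\le C(1+\|x\|)^{-d-\epsilon}$ for some $C,\epsilon>0$, then both*
$$
n^{1/(d+1)}\,\|F^{(n)}(X_1)-F(X_1)\|
$$
*and its reciprocal are bounded in probability.*

The condition in (b) allows discontinuous densities, disconnected supports and Cauchy tails.

*Proof of (a).* Fix $k$ and let $O_k=\operatorname{int}\operatorname{conv}A_k$. Take an independent uniform variable $R$ and put $X'=F^{-1}(Ru_k)$. Since $A_k$ does not involve $u_k$, the point $X'\sim P$ is independent of $A_k$.

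If $X'\in O_k$, then $\langle u_k,X'\rangle<\langle u_k,Z_k\rangle$. By (4), the halfspace defining $\rho_*(Z_k,u_k)$ then misses $\{\rho\le R\}$, so $R\le\rho_*(Z_k,u_k)$. As $R=\rho(X')$ is independent of $(Z_k,u_k)$,
$$
\mathsf E\int_{O_k}\rho\,dP\le\tfrac12\,\mathsf E\rho_*(Z_k,u_k)^2. \tag{9}
$$

We next replace the new point by a sample point, in the spirit of Efron (1965). Let $A_k'$ be what remains of $\{X_2,\dots,X_n\}$ after the directions $u_n,\dots,u_{k+1}$ have chosen. By downward induction, $A_k$ consists of $A_k'$ and one further point. Indeed, either $Z_k\in A_k'$ and it is removed from both sets, or $A_{k-1}=A_k'$.

If $X_1\in A_k\cap O_k$, the further point is $X_1$, and hence $X_1\in O_k':=\operatorname{int}\operatorname{conv}A_k'$. The set $O_k'$ is independent of $X_1$ and always contained in $O_k$. Therefore
$$
\mathsf E[\rho(X_1);X_1\in A_k\cap O_k]\le\mathsf E\int_{O_k'}\rho\,dP\le\mathsf E\int_{O_k}\rho\,dP. \tag{10}
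$$

The point $X_1$ belongs to $A_k$ for $n+1-R_1$ values of $k$. The sample is in general position, so the points of $A_k\setminus O_k$ are vertices, and $\mathsf P(X_1\in A_k\setminus O_k)=\mathsf EV_k/n$. Write $\hat\rho=R_1/(n+1)$, $\rho=\rho(X_1)$ and $\rho_*=\rho_*(X_1,S_1)$. Summing (9) and (10) over $k$ and dividing by $n+1$ gives
$$
\mathsf E\rho(1-\hat\rho)-v_n\le\tfrac12\mathsf E\rho_*^2 .
$$
Now $\mathsf E\rho=1/2$, $\mathsf E\rho^2=1/3$ and $\mathsf E\hat\rho^2\le1/3$. The left side of (8) is thus at most $1-2\mathsf E\rho\hat\rho-\mathsf E\rho_*^2\le2v_n$. ∎

*Proof of (b).* **Step 1: the number of vertices.** The probability that $k$ independent uniform points of a ball are in convex position is at most $(c_dk^{-2/(d-1)})^k$ (Bárány, 2001).

Split $\mathbb R^d$ into the unit ball ($j=0$) and the shells $2^{j-1}<\|x\|\le2^j$. On the $j$th piece, $f$ is at most $C'2^{-j\epsilon}$ times the uniform density on the ball of radius $2^j$. Put $\beta=(d-1)/(d+1)$ and $\lambda_j=ec_dC'n2^{-j\epsilon}$. Since $\binom nk\le(en/k)^k$, this piece contains $k$ observations in convex position with probability at most $(\lambda_jk^{-1/\beta})^k$.

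The expected size of the largest such subset is therefore at most
$$
\sum_{k\ge1}\min\{1,(\lambda_jk^{-1/\beta})^k\}\le4\lambda_j^\beta .
$$
Summation over $j$ gives $\max_k\mathsf EV_k=O(n^\beta)$, so $v_n=O(n^{-2/(d+1)})$. By (8), the error of the normalized rank is $O_P(n^{-1/(d+1)})$.

**Step 2: inner balls.** We claim that $P$-almost every $x$ belongs to a closed ball of positive radius contained in $K_{\rho(x)}$. Let $E$ be the set of $x\notin N$ with $0<\rho(x)<1$ for which this fails.

By (3), points of $E\cap\partial K_r$ have $\rho=r$. By Alexandrov's theorem, the boundary of a convex body has a second-order expansion, and hence an inner touching ball, at $\mathcal H^{d-1}$-almost every point. Thus $\mathcal H^{d-1}(E\cap\partial K_r)=0$ for every $r\in(0,1)$.

The function $\rho$ is bounded and has convex sublevel sets, so it is locally of bounded variation. The coarea formula gives $|D\rho|(E)=0$. Hence $\rho$ has approximate gradient zero at almost every point of $E$ (Ambrosio et al., 2000, Theorems 3.40 and 3.83).

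On the other hand, $H(\cdot,s)$ is finite and monotone on $(0,1)$. For $P$-almost every $x=F^{-1}(rs)$ there is thus $M$ such that $H(r+\delta,s)-H(r,s)\le M\delta$ for small $\delta>0$. It follows that $\rho(z)-\rho(x)\ge\langle s,z-x\rangle/M$ for $z$ near $x$ with $\langle s,z-x\rangle>0$. This excludes a zero approximate gradient at $x$, and so $P(E)=0$.

**Step 3: upper bound for the sign.** Write $F(X_1)=RS$ and $X^-=F^{-1}((R-\delta)S)$. Given $\eta>0$, there is $M\ge1$ such that, for each sufficiently small $\delta$, the following hold together with probability at least $1-\eta$:

1. $R\ge1/M$ and $\langle S,X_1-X^-\rangle=H(R,S)-H(R-\delta,S)\le M\delta$.
2. $H(R,S+w)\le\langle S+w,X_1\rangle+M\|w\|^2$ whenever $\|w\|\le1/M$.
3. $K_{R-\delta}$ contains the ball with center $X^--S/M$ and radius $1/M$.

Item 1 follows from the almost everywhere differentiability of $H(\cdot,S)$, and item 2 from Alexandrov's theorem for $H(R,\cdot)$. Item 3 follows from Step 2, because the distribution of $(R-\delta,S)$ on $\{R>\delta\}$ is bounded above by that of $(R,S)$.

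As $X^-\in K_R$, items 1 and 2 give $\langle w,X^--X_1\rangle\le2M\delta$ for $\|w\|=\sqrt\delta$. Hence $\|X^--X_1\|\le2M\sqrt\delta$. Put $\theta=\|S_1-S\|$. By item 3, the point $z=X^-+(S_1-S)/M$ lies in $K_{R-\delta}$, and
$$
\langle S_1,z-X_1\rangle\ge\frac{\theta^2}{2M}-2M\theta\sqrt\delta-M\delta .
$$
This is nonnegative if $\theta\ge5M^2\sqrt\delta$. In that case $\rho_*(X_1,S_1)\le R-\delta$, and so $R^2-\rho_*(X_1,S_1)^2\ge\delta/M$. By (8) and Markov's inequality,
$$
\mathsf P(\theta\ge5M^2\sqrt\delta)\le\eta+2Mv_n/\delta .
$$
The choice $\delta=2Mv_n/\eta$ gives $\theta=O_P(\sqrt{v_n})$. Together with Step 1, this proves the upper bound.

**Step 4: lower bound.** The point $Z_k$ is one of the $V_k$ vertices of $\operatorname{conv}A_k$, and $u_k$ is independent of $A_k$. A spherical cap of radius $t$ has measure at most $C_dt^{d-1}$. A union bound over the vertices gives
$$
\mathsf P(\theta\le t)=\frac1n\sum_k\mathsf P(\|u_k-s(Z_k)\|\le t)\le C_dt^{d-1}\max_k\mathsf EV_k\le C''\big(tn^{1/(d+1)}\big)^{d-1}.
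$$
Finally, $\|F^{(n)}(X_1)-F(X_1)\|\ge R\theta/2$, and $R$ is uniform on $[0,1]$. ∎

For $d\ge3$, empirical optimal transport maps attain the somewhat faster rate $n^{-1/d}$ under regularity assumptions on the densities and the map (del Barrio et al., 2025, Theorem 1.1).

## 4 Tests of central symmetry

Let $X_1,\dots,X_n$ be a random sample from $P$, and let $P^-$ be the distribution of $-X_1$. We test $H_0:P=P^-$. In a centrally symmetric location model, this says that the center is zero. Grids are standard and fixed; for random directions the statements hold conditionally on them.

### 4.1 Test with a split sample

Apply (1) to the first $m=\lfloor n/2\rfloor$ observations. For $x\in\mathbb R^d$ let $b(x)=\min\{k:x\in L_k\}\in\{0,\dots,m\}$. Reject $H_0$ for large values of
$$
W_n=\frac1{n-m}\sum_{i>m}\Big(\frac{b(-X_i)}m\Big)^2 .
$$
Comparing one part of the sample with the reflection of the other is the idea of the first test of Hlubinka and Hudecová (2025). Ranking one sample by the blocks or depth regions of another goes back to Anderson (1966) and Liu and Singh (1993). Theorem 2 makes this single one-sided statistic sensitive to all alternatives.

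**Theorem 4.** *Under $H_0$, $W_n$ is distributed as $(n-m)^{-1}\sum_{i>m}\hat G_m(\xi_i)^2$, where $\xi_1,\dots,\xi_n$ are independent uniform variables and $\hat G_m$ is the empirical distribution function of the first $m$ of them. At any fixed level, the test is consistent against every absolutely continuous $P\ne P^-$.*

*Proof.* Under $H_0$, the reflected observations form an independent sample from $P$. The first claim follows from Tukey's theorem quoted in Section 2. In particular, $W_n=1/3+O_P(n^{-1/2})$ under $H_0$, and the critical values tend to $1/3$.

For general $P$, Proposition 3(c) gives $\liminf b(x)/m\ge\rho(x)$ for all $x$, almost surely. Condition on the first half of the sample. Chebyshev's inequality and Fatou's lemma yield
$$
W_n\ge\int\rho^2dP^--o_P(1).
$$
The rank function of $P^-$ is $x\mapsto\rho(-x)$. For $P'=P^-$, the two integrals on the right of (7) are therefore equal. By Theorem 2, each exceeds $1/3$ if $P\ne P^-$. ∎

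### 4.2 Test with a symmetrized sample

Let $n>d$, $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$ and $\hat X_i=\hat\Sigma^{-1/2}X_i$. Apply (1) to the $2n$ points $\pm\hat X_i$, with the grid points choosing in the order $g_n,-g_n,\dots,g_1,-g_1$. Equivalently, $u_k$ selects the remaining $\hat X_i$ with the largest $|\langle u_k,\hat X_i\rangle|$. Let $\varepsilon_k$ be the sign of that inner product, so that $\hat X_i$ is assigned to $\varepsilon_kg_k$.

Let $J$ be a nonzero, nonnegative, nondecreasing, continuous and square integrable score function on $(0,1)$. Put $\mathbf J(y)=J(\|y\|)y/\|y\|$, $c_J=d^{-1}\int_0^1J^2$, and
$$
T_n=\frac1{\sqrt n}\sum_{k=1}^n\varepsilon_k\,\mathbf J(g_k),\qquad Q_n=\|T_n\|^2/c_J .
$$
The sign, Wilcoxon and van der Waerden scores are all included.

Call a symmetric $P$ *regular* if it has a finite covariance matrix $\Sigma$ and finite Fisher information for location. For such $P$, let $f$ and $F$ denote the density and the greedy distribution function of $X^0=\Sigma^{-1/2}X$. Put $\ell=-\nabla f/f$ and
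$$
\Lambda=\mathsf E\big[\mathbf J(F(X^0))\,\ell(X^0)^\top\big].
$$

**Proposition 4.** *Under $H_0$, the $\varepsilon_k$ are independent and uniform on $\{-1,1\}$, so $Q_n$ is exactly distribution-free. If a regular $P$ is shifted by $h/\sqrt n$, then $Q_n$ is asymptotically $\chi^2_d$ with noncentrality $\|\Lambda\Sigma^{-1/2}h\|^2/c_J$.*

*Proof.* A common rotation of the data rotates all the $\hat X_i$. Averaging over rotations shows that the samples producing a tie form a Lebesgue null set. Changing the sign of an observation changes neither $\hat\Sigma$ nor the order of selection, and it flips exactly one $\varepsilon_k$. This proves the first claim.

Let $P$ be regular, and let $Y_i$ be the grid point assigned to $\hat X_i$. Since $\hat\Sigma\to\Sigma$, the empirical distribution of the points $\pm\hat X_i$ converges to the distribution of $X^0$. The proof of Proposition 3(b) and exchangeability give $Y_1\to F(X_1^0)$ in probability. Also, $\mathsf E\|\mathbf J(Y_1)\|^2=n^{-1}\sum_kJ(k/(n+1))^2\to\int_0^1J^2$. Hence
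$$
\mathsf E\|\mathbf J(Y_1)-\mathbf J(F(X_1^0))\|^2\to0. \tag{11}
$$

The map $F$ is odd by uniqueness. The difference $\mathbf J(Y_i)-\mathbf J(F(X_i^0))$ thus changes sign with $X_i$ and is unaffected by the signs of the other observations. These differences are therefore orthogonal, and
$$
T_n=n^{-1/2}\sum_i\mathbf J(F(X_i^0))+o_P(1).
$$
The summands have covariance $c_JI_d$. Local asymptotic normality and Le Cam's third lemma complete the proof. ∎

Hotelling's test has noncentrality $\|\Sigma^{-1/2}h\|^2$. The asymptotic relative efficiency in the standardized direction $v=\Sigma^{-1/2}h/\|\Sigma^{-1/2}h\|$ is thus $\mathrm{ARE}(v)=\|\Lambda v\|^2/c_J$. For elliptical $P$ the map $F$ is radial, so every score gives the same local power as the optimal transport test on the standardized data. The next result covers all regular distributions.

**Theorem 5.** *Let $J$ be the van der Waerden score, that is, the quantile function of the $\chi_d$ distribution. For every regular $P$,*
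$$
\int\mathrm{ARE}(v)\,\sigma(dv)\ \ge\ e^{2D/d}\ \ge\ 1,
$$
*where $D$ is the Kullback–Leibler divergence of the distribution of $X^0$ from $\mathsf N(0,I_d)$. The average equals one if and only if $P$ is Gaussian.*

*Proof.* Here $c_J=1$, and the average equals $\operatorname{tr}(\Lambda^\top\Lambda)/d\ge(\operatorname{tr}\Lambda/d)^2$. It suffices to prove $\operatorname{tr}\Lambda\ge de^{D/d}$. Note that $D<\infty$ by the logarithmic Sobolev inequality.

We apply the transport proof of Sobolev-type inequalities (Cordero-Erausquin et al., 2004; for cones, Figalli and Indrei, 2013) to the whole ordered sample. The greedy order is described by the convex cone
$$
\mathcal C=\{z\in(\mathbb R^d)^n:\langle u_k,z_k-z_j\rangle\ge0\text{ for all }j<k\}.
$$
A sample from $f$ ordered by (1), $\mathbf Z=(Z_1,\dots,Z_n)$, has density $p=n!f^{\otimes n}\mathbb I_{\mathcal C}$. An ordered sample from the standard normal density $\gamma$ has density $q=n!\gamma^{\otimes n}\mathbb I_{\mathcal C}$.

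Let $\nabla\Phi$, with $\Phi$ convex on $\mathbb R^{nd}$, be the Brenier map from $p$ to $q$, and put $\mathbf Z'=\nabla\Phi(\mathbf Z)$. The Alexandrov Hessian satisfies $\det\nabla^2\Phi=p/q(\nabla\Phi)$ $p$-almost everywhere (McCann, 1997). The factors $n!$ cancel, and $f$ has mean zero and identity covariance, so
$$
\mathsf E\log\det\nabla^2\Phi(\mathbf Z)=n\int f\log f-n\int\gamma\log\gamma=nD .
$$
The arithmetic–geometric mean inequality and Jensen's inequality give
$$
\mathsf E\,\Delta\Phi(\mathbf Z)\ge nd\,e^{D/d}. \tag{12}
$$

We next show that
$$
\mathsf E\,\Delta\Phi(\mathbf Z)\le\mathsf E\sum_k\langle Z_k',\ell(Z_k)\rangle. \tag{13}
$$
For large $M$ let $\Phi_M(z)=\sup\{\langle z,y\rangle-\Phi^*(y):y\in\mathcal C,\ \|y\|\le M\}$, where $\Phi^*$ is the convex conjugate. The gradient of $\Phi_M$, and of any mollification of it, is bounded and takes values in $\mathcal C$.

Integrate by parts on $\mathcal C$ against $f^{\otimes n}\in W^{1,1}$. An outer normal of a convex cone has nonpositive inner product with every point of the cone, so the boundary term is nonpositive. This gives (13) with a mollification of $\Phi_M$ in place of $\Phi$ on both sides. Fatou's lemma and dominated convergence remove the mollification.

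On $\{\|\nabla\Phi\|\le M\}$, the functions $\Phi_M$ and $\Phi$ agree $p$-almost everywhere, together with their first and second derivatives. Also $\|\nabla\Phi_M\|\le\|\nabla\Phi\|$ $p$-almost everywhere. Letting $M\to\infty$ proves (13).

The argument for (11) applies to an ordinary sample as well. For the standard normal distribution, $\mathbf J\circ F$ is the identity. Applying it to $\gamma$ and to $f$ gives
$$
\frac1n\sum_k\mathsf E\|Z_k'-\mathbf J(g_k)\|^2\to0,\qquad \frac1n\sum_k\mathsf E\|\mathbf J(g_k)-\mathbf J(F(Z_k))\|^2\to0 .
$$
Moreover, $n^{-1}\sum_k\mathsf E\|\ell(Z_k)\|^2=\mathsf E\|\ell(X^0)\|^2<\infty$. By the Cauchy–Schwarz inequality, the right side of (13) divided by $n$ tends to $\operatorname{tr}\Lambda$. Together with (12), this proves the bound.

An average of one forces $D=0$. Conversely, $\Lambda=I_d$ for Gaussian $P$. ∎

**Remark 5.** By equivariance, $\Lambda$ is a multiple of $I_d$ whenever the distribution of $X^0$ is invariant under signed permutations of the coordinates. The bound then holds in every direction. For general $P$, only the average over directions is claimed.

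**Remark 6.** The two tests can be combined. Let $\alpha_n\to0$ be the null probability of $W_n>1/3+n^{-1/4}$. Once $\alpha_n<\alpha$, reject if this event occurs or if $Q_n$ exceeds its exact critical value at level $\alpha-\alpha_n$. The combined test has finite-sample level $\alpha$ and is universally consistent. By contiguity, it has the local power of $Q_n$.

### 4.3 The univariate case

For $d=1$, rule (1) removes the largest or the smallest remaining observation. Its limit is $F=2G-1$, where $G$ is the distribution function of $P$. In Section 4.2, $\varepsilon_ku_k$ is the sign of the observation with the $k$th smallest absolute value. Thus $T_n$ is the classical signed-rank statistic, and Theorem 5 is the Chernoff–Savage inequality.

The counterpart of Theorem 2 is the identity
$$
\int G'^2\,dG+\int G^2\,dG'-\frac23=\int(G-G')^2\,dG
$$
for continuous distribution functions $G$ and $G'$, which underlies the two-sample test of Lehmann (1951). Applied to the distribution functions of $\|X\|$, it shows that (7) is an equality for any two spherical distributions centered at zero. The inequality is therefore sharp in every dimension.
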